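# PaTH without Reflections: Sharp Depth and Dimension Thresholds for $\mathsf{NC}^1$-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

PaTH attention encodes position through products of data-dependent matrices $\mathbf I-\beta\mathbf w\mathbf w^\top$. Yang et al. proved that a one-layer, two-head PaTH transformer with logarithmic precision solves an $\mathsf{NC}^1$-complete problem. However, their construction uses weights that grow with the input length, and it sets $\beta=2$, a value that the PaTH parameterization never takes. This paper removes both assumptions and determines the smallest depth and head dimension that suffice.

For every constant $\beta\in(0,2)$, a single two-layer model of head dimension 4 recognizes an $\mathsf{NC}^1$-complete language at all lengths. Neither number can be lowered unless $\mathsf{TC}^0=\mathsf{NC}^1$. If $\beta=2$ is admitted, one layer with one head of dimension 3 suffices, while dimension 2 stays in $\mathsf{TC}^0$ at every constant depth. The dimension bounds come from a constant-depth algorithm for noncommuting products. In particular, products of arbitrary real $2\times2$ contractions can be approximated to inverse-polynomial error in uniform $\mathsf{TC}^0$.

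## 1 Introduction

The position encoding of a transformer affects which problems it can solve. With absolute or rotary encodings, log-precision transformers of constant depth lie in $\mathsf{TC}^0$ [2, 3, 4]. They therefore cannot compose long sequences of permutations unless $\mathsf{TC}^0=\mathsf{NC}^1$. PaTH, introduced by Yang et al. [1], places a product of matrices $\mathbf H_t=\mathbf I-\beta_t\mathbf w_t\mathbf w_t^\top$ between each key and query. Their main theorem states that one such layer with two heads solves an $\mathsf{NC}^1$-complete problem.

The proof uses heads of dimension 6, queries scaled by the input length, and exact reflections, meaning $\beta_t=2$. The architecture instead defines $\beta_t$ as twice a sigmoid, and the authors report clipping it away from 2 for numerical stability. The difference matters on long inputs. When $\beta$ is a constant below 2, each attempted reflection shrinks one direction by a constant factor, and the stored state can decay exponentially. The theorem thus leaves open whether any one PaTH model, parameterized as defined, goes beyond $\mathsf{TC}^0$. It also leaves open how small such a model can be.

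This work answers both questions for depth and head dimension.

| | Range of $\beta$ | Layers | Head dim. | Weights | Result |
|---|---|---|---|---|---|
| Yang et al. [1] | $2$ | 1 (two heads) | 6 | depend on $n$ | $\mathsf{NC}^1$-complete |
| Theorem 2.2 | $2$ | 1 (one head) | 3 | fixed | $\mathsf{NC}^1$-complete |
| Theorem 2.3 | any constant in $(0,2)$ | 2 | 4 | fixed | $\mathsf{NC}^1$-complete |
| Theorem 2.4(i) | $[0,2]$ | any constant | $\le2$ | may depend on $n$ | in $\mathsf{TC}^0$ |
| Theorem 2.4(ii) | $\le 2-1/\mathrm{polylog}\,n$ | any constant | $\le3$ | may depend on $n$ | in $\mathsf{TC}^0$ |
| Theorem 2.4(iii) | $<2$ | 1 | any | fixed transitions | in $\mathsf{TC}^0$ |

Theorem 2.2 is a short refinement of the original construction. The main contributions are Theorem 2.3, which needs no reflections and no negative eigenvalues, and the matching bounds of Theorem 2.4.

## 2 PaTH Attention with and without Reflections

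### 2.1 Model and Precision

**Architecture.** A word $y$ over a finite alphabet is presented as $\#\,y\dashv$, and $n\ge2$ denotes the total length. Tokens are embedded without positional information. Each layer consists of attention heads followed by a ReLU feedforward network, with residual connections and optional normalization. The output is an affine function of the final vector at position $n$.

A head of dimension $d$ computes $\mathbf q_t,\mathbf k_t,\mathbf v_t\in\mathbb R^d$ linearly from its input $\mathbf x_t$. Position $i$ attends to $j\le i$ with weight

$$
\mathbf A_{ij}\propto\exp\big(\mathbf k_j^\top\mathbf H_{j+1}\cdots\mathbf H_i\,\mathbf q_i\big),\qquad \mathbf H_t=\mathbf I-\beta_t\mathbf w_t\mathbf w_t^\top .
$$

As in [1], $\mathbf w_t$ is the normalization of a linear function of $\mathbf x_{t-2},\mathbf x_{t-1},\mathbf x_t$. The scalar $\beta_t$ is twice the sigmoid of an affine function of $\mathbf x_t$, possibly clipped from above. Normalization is the map $\mathbf z\mapsto\mathbf z/\sqrt{\|\mathbf z\|^2+\varepsilon}$, where $\varepsilon\ge0$ counts as a weight. Our constructions use $\varepsilon=0$ and read only $\mathbf x_t$. A *reflecting head* has $\beta_t\equiv2$ instead.

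**Families and fixed models.** A *family* has one model for each $n$. Its depth is constant, and the number and magnitude of its weights are polynomial in $n$. A *fixed* transformer is a family that does not depend on $n$.

All circuit classes are DLOGTIME-uniform, and completeness is under $\mathsf{AC}^0$ many-one reductions. For upper bounds we assume that, for every $c$, the weights can be computed to within $n^{-c}$ in $\mathsf{TC}^0$. Rational and algebraic constants qualify. For arbitrary real weights, the same proofs give nonuniform $\mathsf{TC}^0$.

**Precision.** A family *recognizes a language with log precision* if there is a constant $c$ such that, on every input and in exact arithmetic:

- **(P1)** every normalization has $\|\mathbf z\|^2+\varepsilon\ge n^{-c}$;
- **(P2)** the output is at least $n^{-c}$ on members and at most $-n^{-c}$ on non-members.

Under these conditions, arithmetic with $O(\log n)$ bits gives the correct answer whichever way it rounds (Lemma B.1). The construction of [1] has a margin of this kind.

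### 2.2 Sharp Thresholds

**Theorem 2.1.** *Assume $\mathsf{TC}^0\ne\mathsf{NC}^1$, and let $L,d\ge1$. Consider fixed PaTH transformers with $L$ layers and any number of heads of dimension $d$.*

1. *Without reflecting heads, some such transformer recognizes an $\mathsf{NC}^1$-complete language with log precision if and only if $L\ge2$ and $d\ge4$.*
2. *With reflecting heads admitted, the condition becomes $d\ge3$.*

This follows from three unconditional statements, proved in Appendices A and B.

**Theorem 2.2.** *A fixed one-layer PaTH transformer with one reflecting head of dimension 3, and no feedforward network, recognizes an $\mathsf{NC}^1$-complete language with log precision.*

**Theorem 2.3.** *For every constant $\beta\in(0,2)$, a fixed two-layer PaTH transformer with head dimension 4 and $\beta_t\equiv\beta$ recognizes an $\mathsf{NC}^1$-complete language with log precision. Its first layer attends uniformly, and its second layer has one head.*

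**Theorem 2.4.** *Suppose that a family of PaTH transformers recognizes a language with log precision, and that each of its heads is of one of the following kinds.*

- *(i) It has dimension at most 2. It may be reflecting.*
- *(ii) It has dimension 3 and $\beta_t\le2-\gamma(n)$ on all inputs, where $\gamma$ is common to these heads and $1/\gamma(n)$ is at most polylogarithmic.*
- *(iii) It is one of finitely many non-reflecting first-layer heads whose transition matrices do not depend on $n$.*

*Then the language is in $\mathsf{TC}^0$.*

### 2.3 Why Giving Up Reflections Costs One Dimension

Suppose $\mathbf w_t$ turns slowly. Each transition damps the component of a key along $\mathbf w_t$, so a key that starts in the hyperplane $\mathbf w_t^\perp$ is carried along with that hyperplane.

Now let $\mathbf w_t$ make a half turn from $\mathbf e_0$ through $\mathbf u$ to $-\mathbf e_0$, where $\mathbf u\perp\mathbf e_0$. The hyperplane returns to $\mathbf e_0^\perp$, but $\mathbf u$ has been carried to $-\mathbf u$. The net effect on $\mathbf e_0^\perp$ is a reflection, with error inversely proportional to the number of steps. This works even for $\beta<1$, when every transition is positive definite. It requires one spare dimension, and one earlier layer to produce the slowly turning direction.

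The next section shows that both costs are unavoidable.

## 3 Constant-Depth Evaluation of Householder Products

### 3.1 Background & Notation

Norms are Euclidean or spectral, and a *contraction* is a matrix of norm at most 1. Matrix dimensions are constant. Lists have length $N\le\mathrm{poly}(n)$ and, except in §3.5, rational entries of polynomial bit length. Products are ordered from left to right.

A quantity is *approximable* if, for every constant $c$, some $\mathsf{TC}^0$ circuit family computes it to within $n^{-c}$. If the $\mathbf M_t$ are contractions and $\|\mathbf M_t'-\mathbf M_t\|\le\xi\le1/N$, then

$$
\Big\|\prod_t\mathbf M'_t-\prod_t\mathbf M_t\Big\|\le(1+\xi)^N-1\le2N\xi. \tag{1}
$$

**Arithmetic.** Iterated addition, iterated multiplication and division of integers are in $\mathsf{TC}^0$ [13]. So are the same operations on fractions, comparison, rounding, and rearranging a list according to prefix counts. Square roots, $\exp$ on $(-\infty,0]$, and $\sin,\cos$ on bounded intervals are approximable by grid search or truncated Taylor series (cf. [4]).

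**Short products.** A product of $O(\log n)$ matrices is computable in $\mathsf{TC}^0$, because each entry is a sum of $d^{O(\log n)}=\mathrm{poly}(n)$ scalar products. Repeating this a constant number of times handles polylogarithmically many matrices.

**Grid search.** A constant number of bounded real parameters can be searched exhaustively on a grid of mesh $\xi=1/\mathrm{poly}(n)$, taking the first candidate that passes a $\mathsf{TC}^0$ test. We search among contractions of a given shape, and among symmetric matrices with spectrum in $[-1+\gamma,1]$, where $0<\gamma\le1$. Both sets are bounded and convex and contain a ball of constant radius. Hence each of their points is within $O(\xi)$ of a grid point in the set. Membership and norm bounds are tested exactly by the signs of principal minors.

### 3.2 Products Near the Identity

We first treat products whose factors have small total distance from the identity. Expanding by degree does not suffice: inverse-polynomial accuracy requires unbounded degree, and hence superpolynomially many monomials. We instead group monomials according to where their indices separate in a binary tree.

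**Lemma 3.1.** *Given matrices $\mathbf D_1,\dots,\mathbf D_N$ and rationals $\mu_t\ge\|\mathbf D_t\|$ with $\sum_t\mu_t\le1/20$, the product $\prod_t(\mathbf I+\mathbf D_t)$ is approximable.*

*Proof.* **Equalizing the factors.** Let $T=2^h$ be the least power of two with $T\ge2N$. Discard the indices with $\mu_t=0$, and put $m_t=\lceil10T\mu_t\rceil$. Telescoping gives

$$
\mathbf I+\mathbf D_t=\prod_{j=0}^{m_t-1}\Big(\mathbf I+\big(\mathbf I+\tfrac{j}{m_t}\mathbf D_t\big)^{-1}\tfrac1{m_t}\mathbf D_t\Big).
$$

Each new factor is within $2\mu_t/m_t\le1/(5T)$ of $\mathbf I$, and there are at most $T/2+N\le T$ of them in total. After padding with identities, we may assume that there are exactly $T$ factors and that $\|\mathbf D_t\|\le\eta/T$, where $\eta=1/5$.

**Expanding over the tree.** Place the factors at the leaves of the complete binary tree of depth $h$. Nodes are binary strings, and $u\succeq v$ means that $v$ is a prefix of $u$. Let $\mathbf I+\mathbf E_v$ be the product of the factors below $v$, and let $\mathbf L_v$ be the sum of the $\mathbf D_t$ below $v$. Then $\|\mathbf L_v\|\le\eta2^{-|v|}$.

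At a leaf we have $\mathbf E_v=\mathbf L_v$. At an internal node we have $\mathbf E_v=\mathbf E_{v0}+\mathbf E_{v1}+\mathbf E_{v0}\mathbf E_{v1}$. Unrolling the linear terms yields

$$
\mathbf E_v=\mathbf L_v+\sum_{u\succeq v,\ |u|<h}\mathbf E_{u0}\mathbf E_{u1}. \tag{2}
$$

Call a set of internal nodes *closed* if it contains the longest common prefix of any two of its members. Let $\mathcal B_v$ be the family of closed sets all of whose members satisfy $u\succeq v$. A nonempty $B\in\mathcal B_v$ has a unique decomposition

$$
B=\{u\}\cup B_0\cup B_1,\qquad u\succeq v,\quad |u|<h,\quad B_0\in\mathcal B_{u0},\quad B_1\in\mathcal B_{u1},
$$

in which $u$ is the longest common prefix of all members. Conversely, every such union is closed. Define

$$
\mathbf X_v(\emptyset)=\mathbf L_v,\qquad \mathbf X_v(B)=\mathbf X_{u0}(B_0)\,\mathbf X_{u1}(B_1).
$$

By (2) and induction from the leaves, $\mathbf E_v=\sum_{B\in\mathcal B_v}\mathbf X_v(B)$.

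**Truncating.** Put $\mathrm{cost}(B)=\sum_{u\in B}(|u|+1)$ and

$$
F_v=\sum_{B\in\mathcal B_v}2^{\mathrm{cost}(B)/2}\,\|\mathbf X_v(B)\|.
$$

We claim that $F_v\le2\eta2^{-|v|}$. This holds at the leaves. If $|v|=i$, there are $2^{j-i}$ nodes $u\succeq v$ at depth $j$. The decomposition and the induction hypothesis give

$$
F_v\le\eta2^{-i}+\sum_{j\ge i}2^{j-i}\,2^{(j+1)/2}\,(\eta2^{-j})^2
\le\eta2^{-i}\Big(1+\frac{\sqrt2\,\eta}{1-2^{-1/2}}\Big)\le2\eta2^{-i},
$$

since $\sqrt2/(1-2^{-1/2})<5$. At the root, the sets of cost greater than $k$ therefore contribute at most $2^{-k/2}$ in norm. Take $k=O(\log n)$ with $2^{-k/2}\le n^{-c}$.

**Evaluating.** Write $B$ as the lexicographically sorted list of its members, each followed by a separator. This is a word of length $\mathrm{cost}(B)$ over three symbols. Hence there are at most $3^{k+1}=\mathrm{poly}(n)$ words to examine.

For nonempty $B$, the matrix $\mathbf X_v(B)$ is the left-to-right product of $|B|+1\le k+1$ matrices $\mathbf L_x$. Here $x$ ranges over the children of members of $B$ that have no member of $B$ at or below them. Checking that a word lists a closed set, and finding these nodes in order, requires only substring comparisons and counting.

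The circuit computes all $\mathbf L_x$ by iterated addition. It then evaluates the short products in parallel and adds them to $\mathbf I$. ∎

### 3.3 Removing One Dimension

If the eigenvalues of a symmetric contraction stay away from $-1$, it can move away from the identity only by losing volume. After enough movement, a product of such matrices is nearly singular.

**Lemma 3.2.** *Fix $d\ge2$, and let $\gamma\in(0,1]$ be rational with $1/\gamma$ at most polylogarithmic in $n$. If products of $(d-1)\times(d-1)$ contractions are approximable, then so are products of symmetric $d\times d$ matrices with spectrum in $[-1+\gamma,1]$.*

*Proof.* Let the matrices be $\mathbf S_1,\dots,\mathbf S_N$, and define the *mass* $\mu_t=\operatorname{tr}(\mathbf I-\mathbf S_t)$. Since $\mathbf I-\mathbf S_t$ is positive semidefinite, $\|\mathbf I-\mathbf S_t\|\le\mu_t$. For $0\le b\le2-\gamma$ we have $|1-b|\le1-\gamma b/2$. Applying this to each eigenvalue gives

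$$
|\det\mathbf S_t|\le e^{-\gamma\mu_t/2}. \tag{3}
$$

Call $t$ a *crossing* if $\lfloor20\sum_{s\le t}\mu_s\rfloor>\lfloor20\sum_{s<t}\mu_s\rfloor$. A run of consecutive non-crossings has mass below $1/20$, so its product is approximable by Lemma 3.1.

Let $\xi=1/\mathrm{poly}(n)$, and choose a polylogarithmic integer $J$ with $e^{-\gamma(J-1)/40}\le\xi^d$. Cut the list after every $J$-th crossing. This writes the product as $\mathbf P_1\cdots\mathbf P_m\mathbf P_*$, where each $\mathbf P_i$ covers exactly $J$ crossings and the remainder $\mathbf P_*$ covers fewer. Each of these blocks consists of at most $2J+1$ runs and single matrices. It is therefore approximable as a short product. If $m=0$, we are done.

Each $\mathbf P_i$ covers mass at least $(J-1)/20$. By (3), $|\det\mathbf P_i|\le\xi^d$, so the least singular value of $\mathbf P_i$ is at most $\xi$. Deleting that singular value shows that $\mathbf P_i$ is within $\xi$ of $\mathbf U\mathbf V^\top$ for some $d\times(d-1)$ contractions $\mathbf U,\mathbf V$. Grid search thus finds rational contractions $\mathbf U_i,\mathbf V_i$ with $\|\mathbf P_i-\mathbf U_i\mathbf V_i^\top\|=O(\xi)$. By (1), the whole product is within $O(N\xi)$ of

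$$
\mathbf U_1\,(\mathbf V_1^\top\mathbf U_2)\cdots(\mathbf V_{m-1}^\top\mathbf U_m)\,\mathbf V_m^\top\mathbf P_* .
$$

The factors in parentheses are $(d-1)\times(d-1)$ contractions, so their product is approximable by hypothesis. Taking $\xi$ small enough finishes the proof. ∎

### 3.4 Dimensions Two and Three

**Theorem 3.3.** *Products of real $2\times2$ contractions are approximable. So are products of symmetric $3\times3$ matrices with spectrum in $[-1+\gamma,1]$, for $\gamma$ as in Lemma 3.2.*

*Proof.* Products of scalars are approximable. Lemma 3.2 with $d=2$ and $\gamma=1$ therefore handles positive semidefinite $2\times2$ contractions.

Now let $\mathbf M_1,\dots,\mathbf M_N$ be arbitrary $2\times2$ contractions, and let $Q=\mathrm{poly}(n)$ be a large integer. Write $\mathrm{Rot}(\phi)$ for rotation by $\phi$, and put $\mathbf F=\operatorname{diag}(1,-1)$. By the polar decomposition, $\mathbf M_t$ is within $O(1/Q)$ of $\mathbf S_t\mathbf O_t$, where $\mathbf S_t$ is a positive semidefinite contraction and

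$$
\mathbf O_t=\mathrm{Rot}(2\pi j_t/Q)\,\mathbf F^{f_t},\qquad j_t\in\{0,\dots,Q-1\},\quad f_t\in\{0,1\}.
$$

Grid search finds such a triple $(\mathbf S_t,j_t,f_t)$. The prefix products of the orthogonal parts are

$$
\mathbf G_t=\mathbf O_1\cdots\mathbf O_t=\mathrm{Rot}\Big(\frac{2\pi}Q\sum_{s\le t}(-1)^{f_1+\dots+f_{s-1}}j_s\Big)\mathbf F^{f_1+\dots+f_t}.
$$

They are approximable by summing modulo $Q$ and modulo 2. With $\mathbf G_0=\mathbf I$,

$$
\prod_t\mathbf S_t\mathbf O_t=\Big(\prod_t\mathbf G_{t-1}\mathbf S_t\mathbf G_{t-1}^\top\Big)\mathbf G_N .
$$

Each factor inside the parentheses is a positive semidefinite contraction. Replace it by a nearby rational one and apply the first paragraph. By (1), the total error is $O(N/Q)$.

The second statement follows from the first by Lemma 3.2 with $d=3$. ∎

The argument does not extend to general $3\times3$ contractions, because their orthogonal parts can generate the icosahedral group. Theorem 2.2 uses exactly this group.

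### 3.5 Finitely Many Transitions

**Lemma 3.4.** *Fix a finite set $\mathcal A$ of symmetric matrices with spectrum in $(-1,1]$ and approximable entries. Products of words over $\mathcal A$ are approximable.*

*Proof.* Allow an extra blank letter that acts as $\mathbf I$, and induct on $|\mathcal A|$. The empty case is trivial.

Let $V$ be the space of vectors fixed by all of $\mathcal A$, and let $\boldsymbol\Pi$ be the orthogonal projection onto $V$. By symmetry, every letter preserves $V^\perp$. Call a word *full* if it contains every letter of $\mathcal A$.

We claim that there is $\rho<1$ such that the product of every full word has norm at most $\rho$ on $V^\perp$. Otherwise there are products $\mathbf P_j$ of full words and unit vectors $\mathbf x_j\to\mathbf x$ in $V^\perp$ with $\|\mathbf P_j\mathbf x_j\|\to1$. Then also $\|\mathbf P_j\mathbf x\|\to1$. Since $\mathbf x\notin V$, some letter moves $\mathbf x$. In a full word, the first such letter to be applied acts on $\mathbf x$ itself. Hence

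$$
\|\mathbf P_j\mathbf x\|\le\max\{\|\mathbf H\mathbf x\|:\mathbf H\in\mathcal A,\ \mathbf H\mathbf x\ne\mathbf x\}<1,
$$

where the strict inequality uses the assumption on the spectrum. This is a contradiction.

Choose $J=O(\log n)$ with $\rho^J\le\xi=1/\mathrm{poly}(n)$. Pad the word with blanks to length $2^h$, and consider its dyadic intervals. The minimal full ones are pairwise disjoint and can be counted in $\mathsf{TC}^0$.

If there are at least $J$ of them, the product is within $\xi$ of $\boldsymbol\Pi$. So is the short product $(\prod_{\mathbf H\in\mathcal A}\mathbf H)^J$, and we output an approximation of it.

Otherwise there are at most $J(h+1)$ full dyadic intervals, since each contains a minimal one. The maximal non-full dyadic intervals, together with any full single positions, then partition the word into $O(\log^2n)$ pieces. Each non-full piece is a word over a proper subset of $\mathcal A$. Run the circuits for all proper subsets on all dyadic intervals in parallel, select the values of the pieces, and multiply them as a short product. Equation (1) bounds the error, and the induction has constant depth. ∎

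## 4 Related Work

**State tracking with Householder transitions.** The theorem of Yang et al. [1] adapts a swap-tracking construction of Peng et al. [5], and its hardness rests on Barrington's theorem [11]. Grazzi et al. [6] and Siems et al. [7] track finite groups with products of reflections, including finite subgroups of orthogonal groups. Ablayev, Moore and Pollett [14] used the icosahedral representation of $A_5$ to place $\mathsf{NC}^1$ computations on one qubit. Theorem 2.2 combines this known representation with a one-head readout.

Grazzi et al. also show that finite-precision linear RNNs with nonnegative eigenvalues cannot compute parity. Petty et al. [10] observe that a transition formed as a product of matrices with nonnegative eigenvalues can. Theorem 2.3 is consistent with both results. It uses logarithmic precision and a slowed input encoding, with one symmetric contraction per token.

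**Circuit upper bounds.** The $\mathsf{TC}^0$ bounds for RoPE [3] and for diagonal or input-independent state-space models [8] concern transitions that commute. For general linear RNNs, Merrill et al. [9] prove a $\mathsf{PNC}^1$ upper bound and show that DeltaNet attains it over the rationals. The matrices in Theorem 3.3 need not commute or share a triangular form. Its proof relies on contraction and on the allowed approximation error.

**Borrowed techniques.** Steering a vector by slowly changing projections is a form of the quantum Zeno effect [16], and the sign change after a half turn is a geometric phase [17]. Counting with uniform attention and testing linear constraints on the counts is standard [19, 20]. So is cancelling the factor $1/t$ by normalization [21]. The compactness step in Lemma 3.4 is classical in the study of products of contractions [18]. The dyadic estimate in Lemma 3.1 resembles the noncommutative sewing lemma [22]. We are not aware of an earlier use of it to obtain constant-depth circuits.

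## 5 Limitation

The language in Theorem 2.3 spends $\Omega(m^2)$ tokens on $m$ group operations, so the theorem does not give tracking at one operation per token. The construction also normalizes vectors whose norm can be of order $1/n$. It tolerates a sufficiently small inverse-polynomial $\varepsilon$, but we do not know whether a fixed model with constant $\varepsilon>0$ and no reflecting heads can be $\mathsf{NC}^1$-hard.

The one-layer bound requires transitions that do not depend on $n$. Some restriction is necessary, since Theorem 2.2 survives replacing $\beta=2$ by $2-c/n$ for a small constant $c$. Our upper bounds exclude exponentially small margins and computations driven by rounding errors. None of the results addresses learnability.

## 6 Conclusion

PaTH can solve an $\mathsf{NC}^1$-complete problem with fixed weights and any constant $\beta\in(0,2)$. Assuming $\mathsf{TC}^0\ne\mathsf{NC}^1$, it needs exactly two layers and head dimension four to do so. Exact reflections lower these requirements to one layer and head dimension three.

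## References

[1] S. Yang, Y. Shen, K. Wen, S. Tan, M. Mishra, L. Ren, R. Panda, Y. Kim. PaTH attention: Position encoding via accumulating Householder transformations. NeurIPS, 2025. arXiv:2505.16381.

[2] W. Merrill, A. Sabharwal. The parallelism tradeoff: Limitations of log-precision transformers. TACL, 2023.

[3] B. Chen, X. Li, Y. Liang, J. Long, Z. Shi, Z. Song. Circuit complexity bounds for RoPE-based transformer architecture. arXiv:2411.07602, 2024.

[4] D. Chiang. Transformers in uniform $\mathsf{TC}^0$. TMLR, 2025.

[5] B. Peng et al. RWKV-7 "Goose" with expressive dynamic state evolution. arXiv:2503.14456, 2025.

[6] R. Grazzi, J. Siems, J. Franke, A. Zela, F. Hutter, M. Pontil. Unlocking state-tracking in linear RNNs through negative eigenvalues. ICLR, 2025.

[7] J. Siems, T. Carstensen, A. Zela, F. Hutter, M. Pontil, R. Grazzi. DeltaProduct: Improving state-tracking in linear RNNs via Householder products. NeurIPS, 2025.

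[8] W. Merrill, J. Petty, A. Sabharwal. The illusion of state in state-space models. ICML, 2024.

[9] W. Merrill, H. Jiang, Y. Li, A. Lin, A. Sabharwal. Why are linear RNNs more parallelizable? ICML, 2026. arXiv:2603.03612.

[10] J. Petty, W. Merrill, A. Sabharwal. A fine-grained hierarchy and benchmark for state tracking in language models. arXiv:2611.03094, 2026.

[11] D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathsf{NC}^1$. JCSS 38, 1989.

[12] D. A. M. Barrington, N. Immerman, H. Straubing. On uniformity within $\mathsf{NC}^1$. JCSS 41, 1990.

[13] W. Hesse, E. Allender, D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. JCSS 65, 2002.

[14] F. Ablayev, C. Moore, C. Pollett. Quantum and stochastic branching programs of bounded width. ICALP, 2002.

[15] J. E. Humphreys. *Reflection Groups and Coxeter Groups*. Cambridge University Press, 1990.

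[16] Y. Aharonov, M. Vardi. Meaning of an individual "Feynman path". Physical Review D 21, 1980.

[17] M. V. Berry. Quantal phase factors accompanying adiabatic changes. Proc. Royal Society A 392, 1984.

[18] I. Amemiya, T. Ando. Convergence of random products of contractions in Hilbert space. Acta Sci. Math. (Szeged) 26, 1965.

[19] S. Bhattamishra, K. Ahuja, N. Goyal. On the ability and limitations of transformers to recognize formal languages. EMNLP, 2020.

[20] A. Yang, D. Chiang. Counting like transformers: Compiling temporal counting logic into softmax transformers. COLM, 2024.

[21] W. Merrill, A. Sabharwal. The expressive power of transformers with chain of thought. ICLR, 2024.

[22] D. Feyel, A. de La Pradelle, G. Mokobodzki. A non-commutative sewing lemma. Electronic Communications in Probability 13, 2008.

## Appendix A. Representation Power of Small PaTH Transformers

Both constructions use the unit vectors

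$$
\mathbf u_1=(1,0,0),\qquad \mathbf u_2=\big(-\cos\tfrac\pi5,\,-\tfrac12,\,\cos\tfrac{2\pi}5\big),\qquad \mathbf u_3=(0,1,0),
$$

and the reflections $\mathbf R_i=\mathbf I-2\mathbf u_i\mathbf u_i^\top$. These generate the Coxeter group $G$ of type $H_3$, the symmetry group of the icosahedron. It has order 120, and its even-length words form a subgroup isomorphic to $A_5$ [15]. Let

$$
W=\{i_1\cdots i_m\in\{1,2,3\}^*:\mathbf R_{i_1}\cdots\mathbf R_{i_m}=\mathbf I\}.
$$

Deciding whether a product of elements of a fixed finite group is the identity is in $\mathsf{NC}^1$, and for $A_5$ it is $\mathsf{NC}^1$-complete [11, 12]. Write each element of $A_5$ as an even-length word, and pad these words to a common length with copies of $11$. Substituting them is an $\mathsf{AC}^0$ reduction, so $W$ is $\mathsf{NC}^1$-complete.

Choose a rational unit vector $\mathbf p$ that no non-identity element of $G$ fixes. Such a vector exists because rational points are dense in the sphere and only finitely many proper subspaces must be avoided. Put

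$$
\Delta=1-\max_{\mathbf g\in G\setminus\{\mathbf I\}}\mathbf p^\top\mathbf g\mathbf p\in(0,2],\qquad\theta=1-\Delta/2\in[0,1).
$$

Then, for $\mathbf g\in G$,

$$
\mathbf p^\top\mathbf g\mathbf p=\theta+\Delta/2\ \text{ if }\mathbf g=\mathbf I,\qquad \mathbf p^\top\mathbf g\mathbf p\le\theta-\Delta/2\ \text{ otherwise}. \tag{4}
$$

Below, tokens are embedded as one-hot vectors, and every sublayer writes to unused coordinates. Scalar values occupy the first coordinate of a head.

**Theorem 2.2 (restated).** *A fixed one-layer PaTH transformer with one reflecting head of dimension 3, and no feedforward network, recognizes an $\mathsf{NC}^1$-complete language with log precision.*

*Proof.* We recognize $W$. Let every query equal $\mathbf p$, fix a unit vector $\mathbf p'\perp\mathbf p$ with algebraic entries, and assign:

| Token | $\mathbf w$ | Key | Value |
|---|---|---|---|
| $\#$ | $\mathbf p'$ | $\mathbf p$ | $1$ |
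| $i\in\{1,2,3\}$ | $\mathbf u_i$ | $\mathbf 0$ | $0$ |
| $\dashv$ | $\mathbf p'$ | $\theta\mathbf p$ | $-1$ |

The last transition fixes the query. At position $n$, the logit of $\#$ is therefore $s=\mathbf p^\top\mathbf R_{i_1}\cdots\mathbf R_{i_m}\mathbf p$. The logit of $\dashv$ is $\theta$, and all other logits vanish. The output is

$$
\frac{e^s-e^\theta}{e^s+e^\theta+n-2}.
$$

By (4), this is positive exactly on $W$, and its absolute value is at least $\Delta/(2e^2n)$. Only unit vectors are normalized, so (P1) and (P2) both hold. ∎

The end marker is needed only to keep the weights independent of $n$. With length-dependent weights, as in [1], it can be replaced by the output bias $-e^\theta/(e^\theta+n-1)$. Also, by (1), taking $\beta=2-\Delta/(8n)$ changes $s$ by at most $\Delta/4$ and preserves the answer.

The second construction replaces each reflection by a half turn. Identify $\mathbb R^3$ with $\mathbf e_0^\perp\subset\mathbb R^4$, where $\mathbf e_0$ is a coordinate vector. Fix $\beta\in(0,2)$ and put $\lambda=|1-\beta|<1$.

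**Lemma A.1.** *Let $\mathbf u\in\mathbb R^3$ be a unit vector. Let $\phi_0=0$ and $\phi_T=\pi$, with $|\phi_t-\phi_{t-1}|\le\delta$ for $1\le t\le T$. Put $\mathbf w_t=\cos\phi_t\,\mathbf e_0+\sin\phi_t\,\mathbf u$ and $\mathbf H_t=\mathbf I-\beta\mathbf w_t\mathbf w_t^\top$. Then every unit vector $\mathbf y\in\mathbb R^3$ satisfies*

$$
\big\|\mathbf H_T\cdots\mathbf H_1\mathbf y-(\mathbf I-2\mathbf u\mathbf u^\top)\mathbf y\big\|\le\frac{T\delta^2+\delta}{1-\lambda}.
$$

*Proof.* Both maps fix the vectors orthogonal to $\mathbf e_0$ and $\mathbf u$, so it suffices to treat $\mathbf y=\mathbf u$. Put $\mathbf w'_t=-\sin\phi_t\,\mathbf e_0+\cos\phi_t\,\mathbf u$, and write

$$
\mathbf H_t\cdots\mathbf H_1\mathbf u=a_t\mathbf w_t+b_t\mathbf w'_t.
$$

Then $a_0=0$, $b_0=1$ and $|b_t|\le1$. With $\delta_t=\phi_t-\phi_{t-1}$,

$$
a_t=(1-\beta)(a_{t-1}\cos\delta_t+b_{t-1}\sin\delta_t),\qquad b_t=-a_{t-1}\sin\delta_t+b_{t-1}\cos\delta_t.
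$$

The first recurrence gives $|a_t|\le\lambda(|a_{t-1}|+\delta)$, and hence $|a_t|\le\lambda\delta/(1-\lambda)$. The second then gives

$$
|b_t-b_{t-1}|\le\frac{\lambda\delta^2}{1-\lambda}+\frac{\delta^2}2\le\frac{\delta^2}{1-\lambda}.
$$

Since $\mathbf w'_T=-\mathbf u$, the error is at most $|a_T|+|b_T-1|$, which gives the bound. ∎

**Theorem 2.3 (restated).** *For every constant $\beta\in(0,2)$, a fixed two-layer PaTH transformer with head dimension 4 and $\beta_t\equiv\beta$ recognizes an $\mathsf{NC}^1$-complete language with log precision. Its first layer attends uniformly, and its second layer has one head.*

*Proof.* **The language.** Use the nine letters $\mathtt z,\mathtt a_1,\mathtt a_2,\mathtt a_3,\mathtt b_1,\mathtt b_2,\mathtt b_3,\mathtt c,\mathtt d$. Put

$$
K=\Big\lceil\frac{84}{(1-\lambda)\Delta}\Big\rceil\ge3,\qquad E_r(i)=\mathtt a_i^{\,r}\,\mathtt b_i^{\,r}\,\mathtt c^{\,r-1}\,\mathtt d .
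$$

A word is *well formed* if it equals $\mathtt z^rE_r(i_1)\cdots E_r(i_m)$ for some $m\ge0$ and $r\ge K(m+1)$. Let $W'$ consist of the well-formed words with $i_1\cdots i_m\in W$.

Choosing $r=K(m+1)$ gives an $\mathsf{AC}^0$ reduction from $W$ to $W'$. Conversely, $\mathsf{TC}^0$ circuits can check the format and extract $i_1\cdots i_m$. Hence $W'$ is $\mathsf{NC}^1$-complete.

**The format as linear constraints.** Let $n_\sigma(t)$ count the occurrences of token $\sigma$ up to position $t$. Define five counters $X_+,X_-,Y_1,Y_2,Y_3$, initially zero:

- $\mathtt z$ adds one to $X_+$;
- $\mathtt a_i$ moves one unit from $X_+$ to $Y_i$;
- $\mathtt b_i$ moves one unit from $Y_i$ to $X_-$;
- $\mathtt c$ and $\mathtt d$ each move one unit from $X_-$ to $X_+$.

Each counter is an integer linear form in the token counts. We require all five counters to be nonnegative after every token. We also impose the following conditions.

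| After reading | Requirement |
|---|---|
| $\mathtt z$ | no token other than $\#$ and $\mathtt z$ has occurred |
| $\mathtt a_i$ | $X_-=0$, and $Y_j=0$ for $j\ne i$ |
| $\mathtt b_i$ | $X_+=0$, and $Y_j=0$ for $j\ne i$ |
| $\mathtt c$ | $Y_1=Y_2=Y_3=0$ and $X_-\ge1$ |
| $\mathtt d$ | $Y_1=Y_2=Y_3=X_-=0$ |
| $\dashv$ | $Y_1=Y_2=Y_3=X_-=0$ and $n_{\mathtt z}\ge K(n_{\mathtt d}+1)$ |

Well-formed words satisfy all of these. Conversely, suppose they all hold. Then the $\mathtt z$'s form a prefix $\mathtt z^r$ with $r\ge K$, and the rest of the word is forced as follows.

- When $X_+=r$, the next token is some $\mathtt a_i$ or $\dashv$.
- When $X_+>0$ and $Y_i>0$, it is $\mathtt a_i$.
- When $X_+=0$ and $Y_i>0$, it is $\mathtt b_i$.
- When all $Y_i$ vanish and $X_->0$, it is $\mathtt c$ if $X_-\ge2$, and $\mathtt d$ otherwise.

So the rest is a sequence of $m=n_{\mathtt d}(n)$ blocks $E_r(i)$, and the last condition gives $r\ge K(m+1)$.

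Since $n_\#(t)=1$, the requirements form a finite list of pairs $(\sigma,\ell)$, where $\ell$ is an integer linear form. Each pair says that $\ell(\mathbf n(t))\ge0$ whenever the token $\sigma_t$ at position $t$ equals $\sigma$. Here $\mathbf n(t)$ is the vector of all eleven counts.

**The first layer.** Take three heads with zero keys and queries, and with a constant unit vector $\mathbf w$. They attend uniformly, and together they compute the probability vector $\mathbf f_t=\mathbf n(t)/t$. Its $\#$ coordinate is $1/t$.

Let $\Lambda$ bound the absolute values of all coefficients of the forms $\ell$, so that $|\ell(\mathbf f_t)|\le\Lambda$. The feedforward network computes

$$
\psi_t=\sum_{(\sigma,\ell)}\operatorname{ReLU}\big(-\ell(\mathbf f_t)-\Lambda\,\mathbf 1\{\sigma_t\ne\sigma\}\big).
$$

Then $\psi_t=0$ if all requirements hold at $t$, and $\psi_t\ge1/t$ otherwise.

**The second layer.** Let $\mathbf w_t$ be the normalization of

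$$
\frac1t\Big(\big(X_+-X_-+\tfrac12\big)\mathbf e_0+\sum_{i=1}^3Y_i\mathbf u_i\Big). \tag{5}
$$

This vector is linear in $\mathbf f_t$. Its $\mathbf e_0$ coordinate has absolute value at least $1/(2t)$ on every input, so (P1) holds. Set

$$
\mathbf q_t=\mathbf p/t,\qquad
\mathbf k_t=\big(\mathbf 1\{\sigma_t=\#\}+\theta\,\mathbf 1\{\sigma_t={\dashv}\}\big)\mathbf p,\qquad
v_t=\mathbf 1\{\sigma_t=\#\}-\mathbf 1\{\sigma_t={\dashv}\}-8\psi_t .
$$

Put $s=\mathbf p^\top\mathbf H_2\cdots\mathbf H_n\mathbf p\in[-1,1]$. At position $n$, the logits are $\alpha_1=s/n$, $\alpha_n=\theta/n$, and $\alpha_t=0$ otherwise. They all lie in $[-\frac12,\frac12]$, so the softmax normalizer satisfies $Z\le2n$. The output $o$ satisfies

$$
Zo=e^{s/n}-e^{\theta/n}-8\sum_te^{\alpha_t}\psi_t. \tag{6}
$$

**Malformed inputs.** Some $\psi_t$ is at least $1/n$. By the mean value theorem, (6) is at most $(2e^{1/2}-8e^{-1/2})/n<-1/n$. The input is therefore rejected with margin at least $1/(2n^2)$.

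**Well-formed inputs.** Now every $\psi_t$ vanishes. At the tokens $\mathtt z,\mathtt c,\mathtt d,\dashv$ we have $\mathbf w_t=\pm\mathbf e_0$, so these transitions fix $\mathbb R^3$ pointwise.

During $\mathtt a_i^r\mathtt b_i^r$, consider $t$ times the vector (5), in the coordinates $(\mathbf e_0,\mathbf u_i)$. It follows the polygon

$$
(r+\tfrac12,\,0)\ \longrightarrow\ (\tfrac12,\,r)\ \longrightarrow\ (-r+\tfrac12,\,0)
$$

in $2r$ steps of length $\sqrt2$. The polygon stays at distance at least $r/\sqrt2-\frac12\ge r/2$ from the origin. Its polar angle thus goes from $0$ to $\pi$ in steps of at most $3/r$.

By Lemma A.1 with $T=2r$ and $\delta=3/r$, the block $E_r(i)$ acts on unit vectors of $\mathbb R^3$ as $\mathbf R_i$, up to error $21/((1-\lambda)r)$. The ideal vectors $\mathbf R_{i_j}\cdots\mathbf R_{i_1}\mathbf p$ are unit vectors of $\mathbb R^3$, and every block is a contraction. The errors therefore add:

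$$
\|\mathbf H_n\cdots\mathbf H_2\mathbf p-\mathbf R_{i_m}\cdots\mathbf R_{i_1}\mathbf p\|\le\frac{21m}{(1-\lambda)r}\le\frac\Delta4 .
$$

All factors are symmetric, so $s$ is within $\Delta/4$ of $\mathbf p^\top\mathbf R_{i_1}\cdots\mathbf R_{i_m}\mathbf p$. By (4), $s-\theta\ge\Delta/4$ on $W'$, and $s-\theta\le-\Delta/4$ otherwise. By (6), the output has the correct sign and

$$
|o|\ge\frac{e^{-1/2}\Delta}{8n^2}.
$$

This proves (P2). No weight depends on $n$, and all weights are algebraic apart from the bias that sets $\beta$. ∎

## Appendix B. Simulation by Threshold Circuits

**Lemma B.1.** *In a family satisfying (P1), all activations are polynomially bounded. The computation consists of a constant number of stages. Each stage is Lipschitz in its inputs and weights, with a polynomial constant, within an inverse-polynomial distance of the exact values. Consequently, for every $c$, fixed-point arithmetic with $O(\log n)$ bits computes the output to within $n^{-c}$.*

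*Proof.* The transitions are contractions, normalized vectors have norm at most 1, and attention outputs are convex combinations of values. Each layer therefore increases magnitudes by at most a polynomial factor.

Affine maps, ReLU, sigmoid, clipping, the formation of $\mathbf H_t$, bilinear forms and weighted sums are polynomially Lipschitz on polynomially bounded inputs. Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. We evaluate it after subtracting the largest logit, so its denominator lies in $[1,n]$. Normalization is polynomially Lipschitz near the exact values by (P1).

Interval products are polynomially Lipschitz as in (1), because a product of at most $n$ matrices within $1/n$ of contractions has norm at most $e$. For the same reason, a rounding error made inside such a product is amplified by at most a constant factor.

Composing the stages, errors of size $\xi$ in each operation change the output by at most $\mathrm{poly}(n)\,\xi$, once $\xi$ is below a fixed inverse polynomial. ∎

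**Theorem 2.4 (restated).** *If a family of PaTH transformers recognizes a language with log precision, and each head is of kind (i), (ii) or (iii), then the language is in $\mathsf{TC}^0$.*

*Proof.* We show, stage by stage, that all activations are approximable. By Lemma B.1 and the arithmetic facts of §3.1, every stage other than the interval products $\mathbf H_{j+1}\cdots\mathbf H_i$ preserves approximability.

For a head of kind (i), use grid search to replace each approximate $\mathbf H_t$ by a nearby rational contraction. For kind (ii), first decrease $\gamma$ to a rational number of the form $1/(C\lceil\log_2 n\rceil^C)$. The exact $\mathbf H_t$ is symmetric with spectrum in $[-1+\gamma,1]$, so grid search finds a nearby rational matrix with the same property. In both cases, Theorem 3.3 and (1) show that all interval products are approximable. The polynomially many heads and intervals are handled in parallel.

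For a head of kind (iii), $\mathbf H_t$ is determined by the last three tokens. It thus ranges over a fixed finite set of symmetric matrices. Since $\beta_t<2$ and $\|\mathbf w_t\|\le1$, their spectra lie in $(-1,1]$, and Lemma 3.4 applies.

The output is therefore approximable. Computing it to within half the margin in (P2) determines its sign. ∎

*Proof of Theorem 2.1.* Sufficiency follows from Theorem 2.2, and from Theorem 2.3 with $\beta=1$, after adding unused coordinates and layers.

For necessity, note that an $\mathsf{NC}^1$-complete language in $\mathsf{TC}^0$ would force $\mathsf{TC}^0=\mathsf{NC}^1$. Theorem 2.4(i) thus excludes $d\le2$ in both parts. Without reflecting heads, Theorem 2.4(iii) excludes $L=1$.

It remains to exclude $d=3$ without reflecting heads. In a fixed transformer, the inputs to every layer are bounded independently of $n$, because attention takes convex combinations and normalization has bounded range. The argument of every sigmoid is therefore bounded. Hence $\beta_t\le2-\gamma$ for some constant $\gamma>0$, and Theorem 2.4(ii) applies. ∎
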